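\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}

\begin{document}
\title{\bf Replica Symmetry and Self-Averaging for $N^{1/40}$ Sweeps\\ after a Quench of the Zero-Field SK Spin-Glass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sequential Glauber dynamics of the zero-field Sherrington-Kirkpatrick spin-glass, started from a uniformly random state, on time-scales which grow as a power of the system size $N$. At every fixed positive temperature, and under every annealing schedule bounded away from zero temperature, we prove that two independent runs on the same sample remain almost orthogonal for $N^{1/40}$ sweeps. Their overlap is asymptotically Gaussian once it is normalised by an explicit function of instantaneous single-system observables. Thermal averages of bounded functionals of the trajectory are self-averaging over the same period. Below the critical temperature the law of the state stays asymptotically singular with respect to the Gibbs measure. The proof treats a run as a noisy measurement of the couplings. A causal factorisation of the information so obtained shows that the dynamical analogue of the de Almeida-Thouless instability cannot occur.
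\end{abstract}

\tableofcontents

\section{Introduction}

In the Sherrington-Kirkpatrick (SK) model \cite{SK} every pair among $N$ Ising spins interacts through an independent Gaussian coupling. Its equilibrium theory is by now largely rigorous. Parisi's formula has been proved \cite{Tal}, and in zero field replica symmetry is fully broken at all temperatures $T<1$ \cite{Lop}.

Much less is known about the dynamics in the spin-glass phase. Dynamical mean-field theory \cite{SZ,CK} takes the limit $N\to\infty$ at fixed time. So do its rigorous versions, for Langevin dynamics \cite{BG}, for Glauber dynamics \cite{Gru} and for block-sequential updates \cite{DGPZ}. Polynomial-time equilibration has been established in various forms for $T>1$ \cite{Wang,DHMR}, and a mixing time of $N^{2/3+o(1)}$ sweeps has been announced at $T=1$ \cite{OAI}. At low temperature there are results on mixing from worst-case initial states \cite{Sel} and from equilibrium ones \cite{OAI}. Algorithms which are stable under small changes of the couplings cannot sample the Gibbs measure for $T<1$ \cite{AMS}. For a random start, however, the usual stability and mean-field estimates lose at least a constant factor per sweep. They say nothing once the time is much larger than $\log N$, whereas simulations commonly run for thousands of sweeps with $N$ of order $10^4$ \cite{MPR}.

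Coolen and Sherrington \cite{CS} proposed closed flow equations, on finite time-scales, for the magnetisation $m$ and the spin-glass contribution $r$ to the energy. They assumed that the macroscopic laws are self-averaging with respect to the disorder, and that probability is equipartitioned in the $(m,r)$ subshells. (The theory was refined in \cite{LCS}; the second assumption fails in a high-temperature expansion \cite{NY}.) They obtained a dynamical version of Parisi's overlap distribution $P(q)$, expressed through instantaneous observables of one system. For $m=0$ it becomes non-trivial when the flow crosses a dynamical de Almeida-Thouless (AT) line at $r=\frac12$, which in their low-temperature simulations takes a few sweeps. This raises three questions. How long does self-averaging last? When does the true dynamical $P(q)$ cease to be concentrated at zero? Which instantaneous observables, if any, determine it?

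In this paper we address these questions on polynomial time-scales. We assume zero field and a uniformly random initial state. The duration $t$ (in sweeps) and a bound $\beta\ge1$ on the inverse temperature must satisfy $\beta^2t\le N^{1/39}$. For centred Gaussian couplings we prove:
\begin{enumerate}
\item The overlap of two independent runs is at most $(\beta^2t)^6/\sqrt N$, up to logarithms, whatever value $r$ has reached.
\item Divided by $\sqrt{\chi/N}$, the overlap is asymptotically standard Gaussian. Here $\chi=\sum_\ell r_\ell(\sigma)r_\ell(\sigma')$, and $r_0=1$, $r_1=2r$, $r_2,\dots$ are Chebyshev moments of the coupling matrix in the current state.
\item The thermal average of every bounded functional of the trajectory is self-averaging.
\item The state has vanishing overlap with the ground state, and its law is at total variation distance $1-o(1)$ from the Gibbs measure at any fixed $T<1$.
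\end{enumerate}
Statements 1 and 3 also hold with a mean coupling $J_0/N$, $|J_0|\le1$. As far as we know, none of the four was previously established for a number of sweeps growing as a power of $N$ in the spin-glass phase. We do not prove that thermal fluctuations of $r$ vanish on these time-scales.

The difficulty is to exclude exponential growth of the overlap without solving the ageing dynamics. We show that a run can be generated from a limited amount of noisy linear information on the couplings. Given this information the couplings are Gaussian. Their mean has the form $U+U^T$, and the variance removed is described, up to a small error, by $U^TU$, where $U$ is a strict contraction. This alone forces the operator which governs small overlaps to be stable, with a polynomial gap.

Several ingredients have precedents. Conditioning a Gaussian matrix on its products with earlier iterates goes back to Bolthausen \cite{Bol}, and continuous noisy observation underlies stochastic localisation \cite{Eld}. Particular message-passing iterations have been followed for polynomially many steps \cite{LW,JP}. Lower bounds for matrix-vector queries appear in \cite{SER,CDLLN}, and likelihood ratios restricted to small overlaps in \cite{FP}. The equilibrium counterpart of statement 2, for $T>1$, is classical \cite{CN}.

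\section{Dynamics of Two Copies of the Spin-Glass}

\subsection{Definitions and Results}

The couplings form a symmetric matrix with zero diagonal,
\[
J_{ij}=\frac{J_0}{N}+\frac{z_{ij}}{\sqrt N}\qquad(i<j),
\]
where the $z_{ij}$ are independent standard Gaussians. The local fields are $h_i=\sum_jJ_{ij}\sigma_j$.

A \emph{run} starts from a uniform $\sigma(0)\in\{-1,1\}^N$, independent of $z$. At step $k$ it picks a uniform site $i_k$ and sets its spin to $\pm1$ with probability $\frac12[1\pm\tanh(\beta_kh_{i_k})]$. A sweep consists of $N$ steps. The length of the run and the schedule $(\beta_k)$ are deterministic and may depend on $N$. \emph{Throughout the paper} a run has at most $Nt$ steps, and
\begin{equation}\label{range}
0\le\beta_k\le\beta,\qquad \beta,t\ge1,\qquad \beta^2t\le N^{1/39}.
\end{equation}
At a fixed temperature $T>0$ this allows $N^{1/40}$ sweeps. The continuous-time process reduces to the discrete one, with $2t$ in place of $t$, by conditioning on its update times. We put
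\[
\tau=\beta^2t\log^7N .
\]

Thermal averages, over the initial states and the updates at fixed $z$, are written $\bra\cdot\ket$. An event is \emph{negligible} if its probability is $O(N^{-A})$ for every $A$. Its complement holds \emph{with overwhelming probability} (w.o.p.). We write $a\lesssim b$ for $a\le b\log^cN$ with an absolute constant $c$. All estimates are for large $N$ and are uniform under (\ref{range}).

Consider two runs which are independent given $z$. Their lengths and schedules may differ. Let $\sigma,\sigma'$ be their final states and $q=\sigma\cdot\sigma'/N$ their overlap.

\begin{theorem}[Replica symmetry]\label{t1}
If $|J_0|\le1$, then w.o.p.\ $|q|\lesssim(\beta^2t)^6/\sqrt N$. In particular $\bra q^2\ket\le N^{-2/3}$ w.o.p.
\end{theorem}

Define Chebyshev polynomials by $u_{-1}=0$, $u_0=1$, $u_{\ell+1}(y)=yu_\ell(y)-u_{\ell-1}(y)$, and put
\[
r_\ell(\sigma)=\frac1N\,\sigma^Tu_\ell(J)\sigma,\qquad
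\chi=\sum_{\ell=0}^{\Lambda}r_\ell(\sigma)r_\ell(\sigma'),\qquad \Lambda=\lfloor N^{1/20}\rfloor .
\]
For $J_0=0$, the order parameter $r=N^{-3/2}\sum_{i<j}z_{ij}\sigma_i\sigma_j$ of \cite{CS} equals $r_1/2$.

\begin{theorem}[The dynamical $P(q)$]\label{t2}
If $J_0=0$, then w.o.p.\ $(100\tau)^{-1}\le\chi\le200\tau^3$. Under the joint law of the disorder and the two runs, $q\sqrt{N/\chi}$ converges in distribution to a standard Gaussian.
\end{theorem}

\begin{theorem}[Self-averaging]\label{t3}
Let $|J_0|\le1$. Let $\Psi$ be a function of $z$ and of the whole trajectory of one run. Suppose that $|\Psi|\le1$, and that for each trajectory $\Psi$ is $\lambda$-Lipschitz in $(z_{ij})_{i<j}$ in the Euclidean norm. Then
\[
\operatorname{Var}_z\bra\Psi\ket\le2\lambda^2+N^{-3/10}.
\]
\end{theorem}

No regularity in the trajectory is required. With $\lambda=0$ the theorem applies to the probability of any event defined by the magnetisation and the two-time correlations. Since $r$ is $N^{-1/2}$-Lipschitz in $z$, it also applies to bounded Lipschitz functionals of the path in the $(m,r)$ plane.

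\begin{corollary}
(a) If $|J_0|\le1$, then w.o.p.\ $\bra(v\cdot\sigma/N)^2\ket\le N^{-1/3}$ simultaneously for all $v\in\{-1,1\}^N$, including the ground states.

(b) If $J_0=0$, the total variation distance between the law of $\sigma$ given $z$ and the Gibbs measure at any fixed temperature in $(0,1)$ tends to $1$ in probability.
\end{corollary}

We take $J_0=0$ until the end of Section 3.3. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm and $\bra A,B\ket=\Tr A^TB$.

\subsection{Glauber Dynamics as a Measurement of the Disorder}

Add to $J$ an independent Gaussian diagonal of variance $2/N$. The result $W$ has density proportional to $\exp(-\frac N4\Tr W^2)$.

A \emph{probe} observes the $\mathbb R^N$-valued process
\[
dY_s=\sqrt N\,W\xi_s\,ds+dB_s,\qquad0\le s\le N^2,
\]
where $B$ is a standard Brownian motion. The vector $\xi_s$ is constant on each interval $[k,k+1)$, and is chosen from private randomness and the past of $Y$. Each interval is thus a \emph{query} $\xi$, answered by $\sqrt NW\xi$ plus a standard Gaussian vector. We require that
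\begin{equation}\label{budget}
C=\int\xi_s\xi_s^T\,ds\quad\text{satisfies}\quad C_{ii}\le\tau/N\ \text{ for all }i .
\end{equation}
In particular $\Tr C\le\tau$. At the end the probe outputs a state $\sigma$. Its \emph{record} is $R=(\xi,Y,\sigma)$.

A signed permutation matrix $g$ acts on records by $gR=(g\xi,gY,g\sigma)$. A probe is \emph{symmetric} if the law of $R$, averaged over $W$, is invariant under every such $g$.

A run uses $Nt$ local fields, so one query per step would violate (\ref{budget}) by a factor of about $N$. The point of the next lemma is that answers can be shared between sites.

\begin{lemma}\label{sim}
For every run there is a symmetric probe whose output, given $W$, has the law of the final state of the run, up to a total variation error which is negligible uniformly in $W$.
\end{lemma}

\begin{proof}
A standard logistic variable has the law of $2\zeta\gamma$, where $\gamma$ is a standard Gaussian and $\zeta$ is an independent variable with the Kolmogorov distribution \cite{AM}. Step $k$ can therefore be written $\sigma_{i_k}\leftarrow\operatorname{sgn}(\beta_kh_{i_k}+\zeta_k\gamma_k)$. Draw all $i_k$ and $\zeta_k$ in advance. Since $\PP(\zeta\le y)=O(y^{-1}e^{-\pi^2/8y^2})$ as $y\to0$, w.o.p.\ every $\zeta_k$ exceeds $1/\log N$. Also, w.o.p.\ no site is picked more than $\log N$ times in one sweep. If either property fails, the probe makes no queries and outputs a uniform state.

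Otherwise it suffices to supply, at each step, $h_{i_k}$ plus a fresh Gaussian error of known variance at most $(\beta\log N)^{-2}$. The probe adds the rest of the noise $\zeta_k\gamma_k$ itself.

Suppose that $j<N$ steps of the current sweep are done, that the state is $\sigma$ and that the next site is $i$. The binary expansion of $j$ splits these steps into dyadic blocks, at most one of each length. So $\sigma-\sigma_ie_i$ is a sum of at most $2\log N$ \emph{pieces}: the state at the start of the sweep, the increments of the state over these blocks, and $-\sigma_ie_i$. Also $h_i=(W(\sigma-\sigma_ie_i))_i$.

For a piece $v$ use the query $av/\sqrt N$, with $a^2=2\beta^2\log^3N$. Coordinate $i$ of the answer, divided by $a$, is $(Wv)_i$ with an error of variance $a^{-2}$. Summing over the pieces gives $h_i$ to the required precision.

Answers are stored, and each of their coordinates is read at most once. The noise in an unread coordinate is independent of $W$ and of the trajectory so far, so the errors are fresh. A piece is submitted again only when a site needs it and has no unread coordinate left. Hence each piece is submitted at most $\log N$ times.

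In one sweep, coordinate $i$ is non-zero in at most $\log N$ block increments of each length. So $\sum_vv_i^2=O(\log^2N)$, summed over the pieces of that sweep. This gives $NC_{ii}=O(a^2t\log^3N)\le\tau$. The number of queries is $O(Nt\log N)\le N^2$.

Finally, draw $g$ uniformly, apply this probe to $g^TWg$, and transform its record by $g$. The new probe is symmetric. The law of a run given $z$ is unchanged by this operation, because the update rule is covariant and the initial state is uniform.
\end{proof}

\subsection{The Conditional Distribution of the Disorder}

Everything in this subsection which does not involve the output applies also to a record stopped at a deterministic time $s$.

By Girsanov's formula the likelihood of a record is
\[
\mathcal L(W)=\exp\Big[\sqrt N\int W\xi\cdot dY-\frac N2\Tr WCW\Big].
\]
Let $\cT_CX=X+CX+XC$. Given the record, $W$ is Gaussian with density proportional to
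\begin{equation}\label{post}
\exp\Big[-\frac N4\bra W-\mu,\cT_C(W-\mu)\ket\Big],\qquad
\mu=\frac1{\sqrt N}\,\cT_C^{-1}\int(dY\xi^T+\xi\,dY^T).
\end{equation}
Put $S=C(1+C)^{-1}$, so that $\|S\|\le\tau/(1+\tau)$. Define matrices $\Phi_\ell$ by
\begin{equation}\label{rec}
\Phi_{-1}=0,\qquad\Phi_0=1,\qquad\Phi_{\ell+1}=\mu\Phi_\ell-S\Phi_{\ell-1}.
\end{equation}
Equivalently $\sum_\ell y^\ell\Phi_\ell=(1-y\mu+y^2S)^{-1}$, so they are symmetric. We call a record \emph{regular} if
\begin{equation}\label{reg}
|\mu_{ij}|\le\frac{\sqrt\tau\log N}{N}\ \text{ for all }i,j,\qquad
\|\Phi_\ell\|\le2(\ell+1)e^{-\ell/4\tau}\ \text{ for all }\ell .
\end{equation}
Regularity implies $\|\mu\|\le4$, and it is invariant under $R\mapsto gR$.

\begin{lemma}\label{regular}
The record of any probe is regular w.o.p.
\end{lemma}

\begin{proof}
The innovation $dZ=dY-\sqrt N\mu_s\xi_s\,ds$ is a standard Brownian motion in the filtration of the probe. Differentiating (\ref{post}) gives
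\begin{equation}\label{U}
\mu=U+U^T,\qquad U=\frac1{\sqrt N}\int\cT_{C_s}^{-1}(dZ_s\,\xi_s^T).
\end{equation}
We use the following dimension-free bound \cite{KS}. A continuous martingale in Euclidean space, started at $0$, reaches norm $y$ before its total quadratic variation exceeds $v$ with probability at most $4e^{-y^2/4v}$.

For a fixed symmetric $X$, the quadratic variation of $\bra X,\mu\ket$ is
\[
\frac4N\int|(\cT_{C_s}^{-1}X)\xi_s|^2ds=\frac2N\bra X,(1-\cT_C^{-1})X\ket\le\frac4N\Tr XCX .
\]
For $X=\frac12(e_ie_j^T+e_je_i^T)$ this is at most $4\tau/N^2$. The first part of (\ref{reg}) follows.

Let $(f_m,c_m)$ be the eigenvectors and eigenvalues of $C_s$. Then
\[
dU=\frac1{\sqrt N}\sum_mf_mk_m^T\,(f_m\cdot dZ),\qquad k_m=(1+c_m+C_s)^{-1}\xi_s .
\]
The total quadratic variation of $U$ is at most $\int|\xi|^2\le\tau$, so w.o.p.\ $\sup_s\|U_s\|_F\lesssim\sqrt\tau$. That of $\int U^TdU$ is at most $N^{-1}\int\|U\|_F^2|\xi|^2\lesssim\tau^2/N$. By It\^o's formula,
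\[
U^TU=\int U^TdU+\int dU^TU+\int\frac1N\sum_mk_mk_m^T\,ds .
\]
With $k=(1+C_s)^{-1}\xi_s$ we have $dS=kk^Tds$ and $|k_m-k|\le c_m|\xi_s|$. Since $\sum_mc_m\le\tau$, the last integral differs from $S$ by at most $2\tau^2/N$ in norm. Hence w.o.p.
\begin{equation}\label{factor}
\eta\equiv\|U^TU-S\|\lesssim\tau/\sqrt N,\qquad\text{and so}\qquad\|U\|\le e^{-1/3\tau}.
\end{equation}

The factorisation $1-y\mu+y^2U^TU=(1-yU^T)(1-yU)$ shows that (\ref{rec}), with $U^TU$ in place of $S$, is solved by
\[
\Phi^0_\ell=\sum_{a+b=\ell}U^a(U^T)^b,\qquad\|\Phi^0_\ell\|\le(\ell+1)e^{-\ell/3\tau}.
\]
The resolvent identity gives $\Phi_\ell=\Phi_\ell^0+\sum_{a+b=\ell-2}\Phi^0_a(U^TU-S)\Phi_b$. If the second part of (\ref{reg}) holds for indices below $\ell$, then
\[
\|\Phi_\ell\|\le(\ell+1)e^{-\ell/4\tau}\Big[1+4\eta\sum_{a\ge0}(a+1)e^{-a/12\tau}\Big].
\]
The bracket is $1+O(\eta\tau^2)\le2$, which closes the induction.
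\end{proof}

The matrices $\Phi_\ell$ are the predictions which the record makes for $u_\ell(J)$.

\begin{lemma}\label{cheb}
W.o.p.\ the output of a probe satisfies
$r_\ell(\sigma)=\sigma^T\Phi_\ell\sigma/N+O(\tau^2\Lambda^5/\sqrt N)$ for all $\ell\le\Lambda$.
\end{lemma}

\begin{proof}
The generating function $\sum_\ell y^\ell u_\ell(A)=(1-yA+y^2)^{-1}$ gives
\begin{equation}\label{diff}
u_\ell(A)-u_\ell(A')=\sum_{a+b=\ell-1}u_a(A)(A-A')u_b(A').
\end{equation}
On symmetric matrices of norm at most $2+\Lambda^{-2}$, and for $\ell\le\Lambda$, we have $\|u_\ell\|\le e(\ell+1)$. So $u_\ell$ is $O(\Lambda^3)$-Lipschitz there. The matrix $W$ lies outside this set with probability at most $2e^{-N/4\Lambda^4}$ \cite{DS}. Since $\E\|W\|^{k}\le e^{O(k)}$ for $k\le N$, that event contributes negligibly to all the expectations below. Also $\|J-W\|\lesssim N^{-1/2}$ and $\|J\|\le2+\Lambda^{-2}$ w.o.p.

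W.o.p.\ the empirical spectral distribution of $W$ is within Kolmogorov distance $N^{-1/2}$ of the semicircle law \cite{EYY}. The $u_a$ with $a\ge1$ have mean zero under that law, so
\[
N^{-1}\Tr u_a(W)=O(\Lambda^3/\sqrt N),\qquad1\le a\le\Lambda .
\]
By Markov's inequality, the exceptional events have w.o.p.\ negligible probability also conditionally on the record.

Let $\bar u_\ell=\E[u_\ell(W)|R]$ and $W^\circ=W-\mu$. In an eigenbasis of $C$ the conditional covariance of $W^\circ_{ij}$ and $W^\circ_{kl}$ is $(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/[N(1+c_i+c_j)]$. For a fixed matrix $X$ it follows that
\[
\E[W^\circ XW^\circ|R]=\frac{\Tr X}N(1-S)+O(\tau\|X\|/N)
\]
in operator norm. Gaussian integration by parts and (\ref{diff}) now give $\E[W^\circ u_\ell(W)|R]=(1-S)\bar u_{\ell-1}+O(\Lambda^5/\sqrt N)$. The main term comes from $a=0$. Therefore
\[
\bar u_{\ell+1}=\mu\bar u_\ell-S\bar u_{\ell-1}+O(\Lambda^5/\sqrt N).
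\]
This is (\ref{rec}) with a source term. For a regular record $\sum_a\|\Phi_a\|=O(\tau^2)$, so $\|\bar u_\ell-\Phi_\ell\|=O(\tau^2\Lambda^5/\sqrt N)$.

The output $\sigma$ is part of the record. By Gaussian concentration under (\ref{post}), applied to a Lipschitz extension, w.o.p.\ $|\sigma^T(u_\ell(W)-\bar u_\ell)\sigma|/N\lesssim\Lambda^3/\sqrt N$. Replacing $W$ by $J$ gives an error of the same order.
\end{proof}

\section{Replica Symmetry}

Let $R,R'$ be the records of two symmetric probes which act independently on the same $W$. Write $\PP$ for their joint law and $\PP_0$ for the product of its marginals. Then
\[
L\equiv\frac{d\PP}{d\PP_0}=\frac{\E_W[\mathcal L\mathcal L']}{\E_W\mathcal L\ \E_W\mathcal L'} .
\]
Under $\PP_0$ we may replace $R'$ by $gR'$ with $g$ uniform, so the overlap is of order $N^{-1/2}$. We shall compute how $L(R,gR')$ depends on the relative orientation $g$. Throughout this section
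\[
p=\tau^3\log^3N,\qquad x=p^4\log^2N,\qquad\delta=\sqrt{x/N}.
\]
The exponent in (\ref{range}) is chosen so that
\begin{equation}\label{small}
\tau p^4\delta\lesssim\tau^{19}/\sqrt N\longrightarrow0 .
\end{equation}

\subsection{The Stability Operator}

In this subsection, matrices belonging to $R$ act on the space of all $N\times N$ matrices by left multiplication. Those belonging to $R'$, which carry primes, act by right multiplication. Primed and unprimed operators thus commute. Define the symmetric operators
\begin{gather}
\cF=C\mu'+\mu C',\qquad\cR=(1+C+C')^{-1},\qquad\cG=\sum_{\ell\ge0}\Phi_\ell\Phi_\ell',\nonumber\\
\cA=SS'+\mu\mu'-C\mu'^2-\mu^2C'+\cF\cR\cF .\label{A}
\end{gather}
We shall find that $L$ is essentially proportional to $\exp[\frac N2\bra g,\cA g\ket]$, while a uniform $g$ behaves like a Gaussian matrix with weight $\exp[-\frac N2\bra g,g\ket]$. Positivity of $1-\cA$ is therefore the dynamical AT condition. It holds for all regular records.

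\begin{lemma}\label{stable}
For regular records, $(1-\cA)^{-1}=\cG$ and
\[
(100\tau^3)^{-1}\le1-\cA\le50\tau .
\]
In particular $\cA\le1-1/p$. As an $N^2\times N^2$ matrix, $\cA$ has entries of modulus at most $p/N^2$.
\end{lemma}

\begin{proof}
Let $\cG_-=\sum_\ell\Phi_{\ell-1}\Phi'_\ell$ and $\cG_+=\sum_\ell\Phi_\ell\Phi'_{\ell-1}$. Applying (\ref{rec}) to one factor, or to both, gives
\begin{gather}
\cG_+=\mu\cG-S\cG_-,\qquad\cG_-=\mu'\cG-S'\cG_+,\label{g1}\\
\cG-1=(\mu\mu'+SS')\cG-\mu'S\cG_--\mu S'\cG_+ .\label{g2}
\end{gather}
Put $\cK=S\cG_-+S'\cG_+$. From (\ref{g1}) and $C(1-S)=S$,
\[
C(\mu'\cG-\cK)=S\cG_-,\qquad C'(\mu\cG-\cK)=S'\cG_+ .
\]
Adding these equations shows that $\cK=\cR\cF\cG$. Multiplying them by $\mu'$ and $\mu$ respectively, and then adding, shows that
\[
(C\mu'^2+\mu^2C'-\cF\cR\cF)\cG=\mu'S\cG_-+\mu S'\cG_+ .
\]
So (\ref{g2}) reads $\cG-1=\cA\cG$. By (\ref{reg}), $\|\cG\|\le4\sum_\ell(\ell+1)^2e^{-\ell/2\tau}\le100\tau^3$.

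To determine the sign of $1-\cA$, replace $(\mu,S)$ by $(y\mu,y^2S)$ with $0\le y\le1$, keeping the relation $C=S(1-S)^{-1}$. Then $\Phi_\ell$ becomes $y^\ell\Phi_\ell$, so the identity and the norm bound persist. Thus $1-\cA$ is invertible for every $y$. It depends continuously on $y$ and equals $1$ at $y=0$. It is therefore positive at $y=1$, and the lower bound follows. The upper bound follows from $SS'\ge0$, $\cF\cR\cF\ge0$ and $\|\mu\|,\|\mu'\|\le4$.

Since $0\le S\le C$, the entries of $S$ and $C$ are at most $\tau/N$ in modulus. With (\ref{reg}), the first four terms of (\ref{A}) have entries $O(\tau^2\log^2N/N^2)$. The rows of $\cF$ have Euclidean norm at most $2\tau^{3/2}\log N/N$, and $\|\cR\|\le1$. So the last term has entries at most $4\tau^3\log^2N/N^2$.
\end{proof}

\subsection{The Relative Orientation of Two Records}

Fix regular records $R,R'$. Write $g=(\pi,\epsilon)$, where the non-zero entries of $g$ are $g_{i\pi(i)}=\epsilon_i=\pm1$. For an operator $\cB$ on matrices, let $[\cB]$ be the $N\times N$ matrix with entries $N\cB_{(i,\pi(i)),(j,\pi(j))}$. Put $M=[\cA]$. Then
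\[
N\bra g,\cA g\ket=\epsilon^TM\epsilon,\qquad|M_{ij}|\le p/N .
\]
In this subsection, probabilities refer to uniform $\pi$ and $\epsilon$.

\begin{lemma}\label{expand}
There is a number $\kappa=O(\tau^2)$, independent of $g$, such that for every $\pi$
\[
\log L(R,gR')=\kappa+\tfrac12\epsilon^TM\epsilon+o(1)
\]
outside a set of signs of probability $O(e^{-3x})$. The error is uniform over regular records.
\end{lemma}

\begin{proof}
Products in this proof are ordinary matrix products. Write $\tilde\mu=g\mu'g^T$, and define $\tilde C,\tilde S$ likewise. Let $\cT=\cT_{C+\tilde C}$, $F=C\tilde\mu+\mu\tilde C$ and $\hat X=X+X^T$.

The ratio $L$ is the integral of the product of the two densities (\ref{post}), divided by the prior density. Substituting $W=\mu+\tilde\mu+X$ turns the exponent into $N/4$ times
\[
2\Tr(\mu\tilde\mu-C\tilde\mu^2-\mu^2\tilde C)-2\bra X,\hat F\ket-\bra X,\cT X\ket .
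\]
With determinants taken on the space of symmetric matrices, we obtain exactly
\begin{equation}\label{exact}
\log L=\frac12\log\frac{\det\cT_C\det\cT_{\tilde C}}{\det\cT}
+\frac N2\Tr(\mu\tilde\mu-C\tilde\mu^2-\mu^2\tilde C)+\frac N4\bra\hat F,\cT^{-1}\hat F\ket .
\end{equation}

We need one probabilistic estimate. A form of degree $d\le4$ in $\epsilon$ with coefficients at most $b$ has second moment at most $b^2\E(\sum_i\epsilon_i)^{2d}=O(b^2N^d)$. By hypercontractivity, $\|f\|_k\le(k-1)^{d/2}\|f\|_2$ \cite{OD}, it is therefore
\begin{equation}\label{hyper}
O\big(b\,(Nx)^{d/2}\big)\quad\text{outside a set of probability }e^{-3x}.
\end{equation}
In particular we may assume $\omega\equiv\Tr C\tilde C=O(\tau^2x/N)$.

\emph{The determinants.} If $c_i$ and $s_i$ are the eigenvalues of $C$ and $S$, then
\begin{gather*}
\log\det\cT_C=\sum_{i\le j}\log(1+c_i+c_j)=N\log\det(1+C)+\psi(C),\\
\psi(C)=\frac12\sum_{i,j}\log(1-s_is_j)+\frac12\sum_i\log(1+2c_i).
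\end{gather*}
The function $\psi$ depends only on the non-zero eigenvalues, and it is $O(\tau^2)$ when their sum is at most $2\tau$. Since $1+C+\tilde C=(1+C)(1-S\tilde S)(1+\tilde C)$ and $\Tr S\tilde S\le\omega$, the first term of (\ref{exact}) equals
\[
\frac N2\Tr S\tilde S+O(N\omega^2)+\frac12\big[\psi(C)+\psi(C')-\psi(C+\tilde C)\big].
\]
Here $N\omega^2\lesssim\tau^{28}/N=o(1)$.

The non-zero eigenvalues of $C+\tilde C$ are those of the symmetric $2N\times2N$ matrix with diagonal blocks $C,\tilde C$ and upper off-diagonal block $C^{1/2}\tilde C^{1/2}$. By the Hoffman-Wielandt inequality, its ordered spectrum is within Euclidean distance $\sqrt{2\omega}$ of that of $C\oplus C'$. The two spectra have the same sum. On the segment between them,
\[
\frac{\partial\psi}{\partial c_i}=\frac1{1+2c_i}-\sum_j\frac{c_j}{(1+c_i)(1+c_i+c_j)}
\]
equals a quantity independent of $i$, plus $O(\tau c_i)$. Hence $\psi(C+\tilde C)=\psi(C\oplus C')+O(\tau^2\sqrt\omega)$, and this error is $o(1)$. We set $\kappa=\frac12[\psi(C)+\psi(C')-\psi(C\oplus C')]$.

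\emph{The last term.} Let
\[
K=\int_0^\infty e^{-y}e^{-yC}Fe^{-y\tilde C}dy,\qquad D=\tilde CK+KC .
\]
Then $K+CK+K\tilde C=F$, so $\cT\hat K=\hat F+\hat D$. It follows that
\[
\bra\hat F,\cT^{-1}\hat F\ket=2\bra F,K\ket+2\Tr FK-\bra\hat K,\hat D\ket+\bra\hat D,\cT^{-1}\hat D\ket .
\]
The final term lies between $0$ and $8\|\tilde CK\|_F^2+8\|KC\|_F^2$. We have $F=(\cF g)g^T$ and $K=(\cR\cF g)g^T$, so $\bra F,K\ket=\bra g,\cF\cR\cF g\ket$. Together with the traces already found, this gives $\frac N2\bra g,\cA g\ket$. It remains to show that
\begin{equation}\label{four}
\Tr FK,\qquad\bra\hat K,\hat D\ket,\qquad\|\tilde CK\|_F^2,\qquad\|KC\|_F^2
\end{equation}
are all $o(1/N)$.

Call a matrix $b$-flat if its entries are at most $b/N$ in modulus. A product of a $b$-flat and a $b'$-flat matrix is $bb'$-flat. The matrices $C$ and $\mu$ are $\tau$-flat, and $1-e^{-yC}$ is $y\tau$-flat because it lies between $0$ and $yC$.

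Insert the definitions of $F$ and $K$ into (\ref{four}), and group cyclically adjacent factors from the same record. Each quantity becomes an integral of a bounded number of traces
\[
\Tr(A_1\,gA_1'g^TA_2\,gA_2'g^T)=\sum_{ijkl}\epsilon_i\epsilon_j\epsilon_k\epsilon_l\,(A_1)_{ij}(A_1')_{\pi(j)\pi(k)}(A_2)_{kl}(A_2')_{\pi(l)\pi(i)} .
\]
Each of the four groups contains one of $C,\mu,C',\mu'$ as a factor. In all there are at most six such factors and four exponentials. After integration, the quantities (\ref{four}) are thus quartic forms with coefficients $O(\tau^{10}/N^4)$. By (\ref{hyper}) they are $O(\tau^{10}x^2/N^2)$. This suffices, since $\tau^{10}x^2/N\lesssim\tau^{34}/N=o(1)$.
\end{proof}

The relative signs thus form an Ising system with couplings $M$. For almost every $\pi$ this system inherits the stability of $\cA$. To describe its susceptibility, put
\[
v_i=\frac{\sigma_i\sigma'_{\pi(i)}}{\sqrt N},\qquad V=\sigma\sigma'^T,\qquad
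\chi_*=\frac{\bra V,\cG V\ket}{N^2}=\sum_{\ell\ge0}\frac{\sigma^T\Phi_\ell\sigma}N\,\frac{\sigma'^T\Phi'_\ell\sigma'}N .
\]
By Lemma \ref{stable}, $(50\tau)^{-1}\le\chi_*\le100\tau^3$.

\begin{lemma}\label{perm}
Outside a set of permutations of probability $e^{-3x}$,
\begin{equation}\label{typical}
M\le1-\frac1{2p},\qquad v^T(1-M)^{-1}v=\chi_*+O(p^4\delta).
\end{equation}
\end{lemma}

\begin{proof}
A sum $\sum_ka_{k\pi(k)}$ has mean $N^{-1}\sum_{kl}a_{kl}$, and a transposition changes it by at most $4\max|a|$. By Azuma's inequality it is within $O(N\delta\max|a|)$ of its mean, except with probability $e^{-4x}$. We use this for $O(N^4)$ sums.

Suppose that $\cB_1,\cB_2$ have entries at most $b_1/N^2,b_2/N^2$. Apply the bound to $\sum_kN^2(\cB_1)_{\alpha,(k,\pi(k))}(\cB_2)_{(k,\pi(k)),\alpha'}$, for all fixed index pairs $\alpha,\alpha'$. This gives
\[
\big\|[\cB_1][\cB_2]-[\cB_1\cB_2]\big\|=O(b_1b_2\delta).
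\]
The entries of $\cA^2$ are at most $p^2/N^2$, and $\|M\|\le p$. Hence $M^2=[\cA^2]+O(p^2\delta)$ and $M^3=[\cA^3]+O(p^3\delta)$. The operator $(1-1/p)\cA^2-\cA^3$ is positive semi-definite, and so are its principal submatrices. Every eigenvalue $y$ of $M$ therefore satisfies $y^2(1-1/p-y)\ge-O(p^3\delta)$. Since $p^4\delta\to0$, the first claim follows.

Let $V^*=\cG V$. From $\|V^*\|_F\le pN$ and $V^*=V+\cA V^*$, the entries of $V^*$ are at most $2p^2$. Put $w_i^*=V^*_{i\pi(i)}/\sqrt N$. The same concentration bound gives
\[
(Mw^*)_i=\frac{(\cA V^*)_{i\pi(i)}+O(p^3\delta)}{\sqrt N},\qquad v\cdot w^*=\chi_*+O(p^2\delta).
\]
Thus $|(1-M)w^*-v|=O(p^3\delta)$. The second claim follows from $\|(1-M)^{-1}\|\le2p$ and $|v|=1$.
\end{proof}

\begin{lemma}\label{moment}
If $M\le1-1/(2p)$, then
\[
\E_\epsilon\exp\Big[\Big(1+\frac1{4p}\Big)\frac{\epsilon^TM\epsilon}2\Big]\le\exp\big[O(p^3\log N)\big].
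\]
\end{lemma}

\begin{proof}
The matrix $M_0=(1+\frac1{4p})M$ satisfies $M_0\le1-\frac1{4p}$, $\|M_0\|_F\le2p$ and $|\Tr M_0|\le2p$. For a small constant $c$, let $M_1$ be its spectral part above $c/p$ and $M_2$ its part in $[-c/p,c/p]$. Then $M_0\le M_1+M_2$. The eigenvalues outside that interval have absolute sum $O(p^3)$, so $\Tr M_1$ and $|\Tr M_2|$ are $O(p^3)$.

Use H\"older's inequality with exponents $a=1+\frac1{8p}$ and $a'=8p+1$. We have $0\le aM_1\le1-\frac1{8p}$. Gaussian linearisation and $\cosh y\le e^{y^2/2}$ give
\[
\E e^{a\epsilon^TM_1\epsilon/2}\le\det(1-aM_1)^{-1/2}\le\exp[O(p^3\log p)].
\]
The Hanson-Wright bound \cite{RV} states that $\E\exp(\epsilon^TA\epsilon-\Tr A)\le\exp[O(\|A\|_F^2)]$ whenever $\|A\|$ is below an absolute constant. For small $c$ it applies to $A=a'M_2/2$, and gives $(\E e^{a'\epsilon^TM_2\epsilon/2})^{1/a'}\le\exp[O(p^3)]$.
\end{proof}

\subsection{Persistence of Replica Symmetry}

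The lemmas above give no control on a set of orientations of probability $O(e^{-3x})$, where $L$ could be very large. We exclude this set by continuity: to reach large values, $\log L$ must pass through intermediate ones, and these are improbable.

\begin{proposition}
For two symmetric probes acting on the same $W$, $\log L\le x$ w.o.p.\ under $\PP$.
\end{proposition}

\begin{proof}
Let $L_s$ be the likelihood ratio when the second record is stopped at time $s$. Fix $s$ and a pair of regular records. On the set where Lemma \ref{expand} applies, $\log L_s\ge x$ implies $\frac12\epsilon^TM\epsilon\ge(1-\frac1{16p})x$. The first part of (\ref{typical}), which does not involve the outputs, and Lemma \ref{moment} then give
\[
\PP_g\big(\log L_s(R,gR')\ge x\big)\le O(e^{-3x})+\exp\Big[-x-\frac x{8p}+O(p^3\log N)\Big]\le e^{-x-p^3}.
\]
We used $x/p=p^3\log^2N$. By symmetry the same bound holds for $\PP_0(\text{both records regular},\ \log L_s\ge x)$. Consequently
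\begin{equation}\label{window}
\PP\big(\text{both records regular},\ x\le\log L_s\le x+1\big)\le e^{1-p^3}.
\end{equation}
By Lemma \ref{regular}, the event $x\le\log L_s\le x+1$ is negligible, uniformly in $s$.

Let $\mu''_s$ be the conditional mean of $W$ given $R$ and the stopped second record. By Girsanov's formula, $L_0=1$ and
\[
d\log L_s=\Delta_s\cdot dZ''_s+\tfrac12|\Delta_s|^2ds,\qquad\Delta_s=\sqrt N(\mu''_s-\mu'_s)\xi'_s,
\]
where the joint innovation $Z''$ is a Brownian motion under $\PP$. Apply Doob's inequality to the conditional expectations of $(\|W\|-3)_+$. It shows that w.o.p.\ $\|\mu_s'\|,\|\mu_s''\|\le4$ for all $s$, and then $|\Delta_s|^2\le64N\tau\le N^2$. So w.o.p.\ $\log L_s$ changes by at most $1$ between consecutive points of a grid of mesh $N^{-4}$.

If $\log L$ ends above $x$, it therefore lies in $[x,x+1]$ at one of the $N^6$ grid points. A union bound completes the proof.
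\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
First let $J_0=0$, and represent the runs by probes using Lemma \ref{sim}. Random signs and Hoeffding's inequality give $\PP_0(|q|>2\delta)\le2e^{-2x}$. Hence
\[
\PP(|q|>2\delta)\le\PP(L>e^x)+2e^{-x},
\]
which is negligible. Also $\delta\lesssim(\beta^2t)^6/\sqrt N$.

For general $J_0$, the thermal probability that $|q|>2\delta$ is invariant under the gauge transformations $J_{ij}\mapsto\epsilon_i\epsilon_jJ_{ij}$. We may thus replace the mean $J_0/N$ by $J_0\epsilon_i\epsilon_j/N$ with uniform signs. The density of this law with respect to the law at $J_0=0$ has second moment
\[
\E_\epsilon\exp\Big[\frac{J_0^2}N\sum_{i<j}\epsilon_i\epsilon_j\Big]\le\E_\epsilon\exp\Big[\frac{(\sum_i\epsilon_i)^2}{2N}\Big]\le N+1,
\]
because $\PP(\sum_i\epsilon_i=k)\le e^{-k^2/2N}$. By the Cauchy-Schwarz inequality, the event stays negligible. The bound on $\bra q^2\ket$ follows from Markov's inequality, since $\frac6{39}-\frac12<-\frac13$.
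\end{proof}

\subsection{The Overlap Distribution}

\begin{proof}[Proof of Theorem \ref{t2}]
By Lemma \ref{cheb} and (\ref{reg}), w.o.p.
\[
\chi=\chi_*+O(\tau^2\Lambda^7/\sqrt N)=\chi_*+o(1/\tau).
\]
The terms of $\chi_*$ with $\ell>\Lambda$ are exponentially small in $\Lambda/\tau$. This proves the bounds on $\chi$. It remains to prove the limit law with $\chi_*$ in place of $\chi$. Note that $\chi_*$ is unchanged by $R'\mapsto gR'$.

\emph{Reduction to an Ising system.} Give $(R,R',g)$ the density $L(R,gR')$ with respect to the product of $\PP_0$ and the uniform law. Then $(R,gR')$ has law $\PP$, and $\sqrt Nq=X\equiv v\cdot\epsilon$. By the Proposition, the exceptional sets of Lemmas \ref{expand} and \ref{perm} are negligible under this law.

Condition on regular $R,R'$ and on a $\pi$ which satisfies (\ref{typical}). Let $\nu(\epsilon)\propto\exp(\frac12\epsilon^TM\epsilon)$. Relative to the uniform law, its partition function is at least $e^{\Tr M/2}\ge e^{-p/2}$. By H\"older's inequality and Lemma \ref{moment}, a set $A$ of uniform probability $O(e^{-3x})$ has
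\begin{equation}\label{transfer}
\nu(A)\le\exp\Big[O(p^3\log N)-\frac{3x}{4p+1}\Big],
\end{equation}
which is negligible. By Lemma \ref{expand}, the expected total variation distance between $\nu$ and the conditional law of $\epsilon$ is therefore $o(1)$. We now take expectations under $\nu$.

\emph{The characteristic function.} Let $b_i=\sum_{j\ne i}M_{ij}\epsilon_j$. Hoeffding's inequality and (\ref{transfer}) give $|b_i|=O(p\delta)\lesssim p^3/\sqrt N$ outside a $\nu$-negligible set. Always $|b_i|\le p$.

The conditional mean of $\epsilon_i$ given the other signs is $\tanh b_i$. So $\epsilon_i-\tanh b_i$ is orthogonal to every function of $X-v_i\epsilon_i$. Put $\varphi(y)=\E e^{\mathrm iyX}$. Expanding in $v_i\epsilon_i$ gives
\begin{equation}\label{stein}
\E\big[(\epsilon_i-\tanh b_i)e^{\mathrm iyX}\big]=\mathrm iyv_i\varphi(y)+O\Big(\frac{y^2}N+\frac{|y|\,\E|b_i|}{\sqrt N}\Big).
\end{equation}
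Let $w=(1-M)^{-1}v$. From $|w|\le2p$ and $w=v+Mw$ we get $|w_i|\le3p^2/\sqrt N$. Moreover
\[
\sum_iw_i(\epsilon_i-\tanh b_i)=X+O\Big(\sum_i|w_i|\big(p/N+|b_i|^3\big)\Big).
\]
Multiply (\ref{stein}) by $w_i$ and sum over $i$. Using $p^6\le\sqrt N$, we obtain
\[
|\varphi'(y)+y\,(v\cdot w)\,\varphi(y)|\lesssim(1+y^2)\,p^5/\sqrt N .
\]
Since $v\cdot w>0$, integration gives
\[
|\varphi(y)-e^{-y^2v\cdot w/2}|\lesssim(1+|y|^3)\,p^5/\sqrt N .
\]
Take $y=y_0/\sqrt{\chi_*}$ with $y_0$ fixed. Up to logarithms the right side is $O(\tau^{33/2}/\sqrt N)$, which tends to zero. By (\ref{typical}) and (\ref{small}), $v\cdot w/\chi_*\to1$. So the characteristic function of $X/\sqrt{\chi_*}$ tends to $e^{-y_0^2/2}$.
\end{proof}

\section{Further Consequences}

We now use two runs with identical lengths and schedules. Let $\Gamma=\bra\sigma\sigma^T\ket$ be the thermal correlation matrix. Then $\|\Gamma\|_F^2=N^2\bra q^2\ket$, so for $|J_0|\le1$ Theorem \ref{t1} gives, w.o.p.,
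\begin{equation}\label{Gamma}
\|\Gamma\|/N\le\bra q^2\ket^{1/2}\lesssim(\beta^2t)^6/\sqrt N .
\end{equation}
Since $\|\Gamma\|\le N$, the same bound holds in expectation. It applies to the correlation matrix $\Gamma_k$ after any number $k\le Nt$ of steps.

\subsection{Self-Averaging}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $X$ be symmetric with zero diagonal and $\sum_{i<j}X_{ij}^2=1$. The derivative of the log-probability of a trajectory, with respect to $z$ in the direction $X$, is
\[
\Sigma_X=\frac1{\sqrt N}\sum_k\beta_k\big[\sigma_{i_k}(k)-\tanh(\beta_kh_{i_k})\big]\big(X\sigma(k-1)\big)_{i_k}.
\]
The terms are martingale differences, and $i_k$ is uniform. Therefore
\[
\bra\Sigma_X^2\ket\le\frac{\beta^2}{N^2}\sum_k\Tr(X\Gamma_{k-1}X)\le\frac{2\beta^2}{N^2}\sum_k\|\Gamma_{k-1}\| .
\]
The derivative of $\bra\Psi\ket$ in this direction is $\bra\partial_X\Psi\ket+\bra\Psi\Sigma_X\ket$. Its modulus is at most $\lambda+\bra\Sigma_X^2\ket^{1/2}$. Take the supremum over $X$, and use the Gaussian Poincar\'e inequality:
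\[
\operatorname{Var}_z\bra\Psi\ket\le\E|\nabla_z\bra\Psi\ket|^2\le2\lambda^2+4\beta^2t\max_k\frac{\E\|\Gamma_k\|}N .
\]
By (\ref{Gamma}) the last term is $\lesssim(\beta^2t)^7/\sqrt N$, and $\frac7{39}-\frac12<-\frac3{10}$.
\end{proof}

\subsection{Comparison with Equilibrium}

\begin{proof}[Proof of the Corollary]
Part (a) follows from $v^T\Gamma v\le N\|\Gamma\|$ and (\ref{Gamma}).

For part (b), write $\E_{\rm eq}$ for the average over the disorder and over independent Gibbs replicas, with overlaps $q_{ab}$. We use two known facts. First, $\alpha=\lim\E_{\rm eq}q_{12}^2$ exists, and it is positive for $T<1$ \cite{Tal,Ton}. Second, the Ghirlanda-Guerra identities hold for the squared overlap \cite{Pan}: for a bounded function $f$ of the overlaps of $n\ge2$ replicas,
\[
\E_{\rm eq}[fq_{1,n+1}^2]=\frac\alpha n\,\E_{\rm eq}f+\frac1n\sum_{b=2}^n\E_{\rm eq}[fq_{1b}^2]+o(1).
\]
Let $\theta(\sigma)$ be the Gibbs average of $(\sigma\cdot v/N)^2$ over $v$, and let $\theta$ denote its value at the first replica. The choice $f=\prod_{b=2}^n(1-q_{1b}^2)$ gives
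\[
\E_{\rm eq}[\theta(1-\theta)^{n-1}]\ge\frac\alpha n\,\E_{\rm eq}(1-\theta)^{n-1}-o(1).
\]
Pass to any subsequential limit law of $\theta$, and sum over $n$. The left side sums to at most $1$. The right side diverges if the limit law has an atom at zero, so it has none.

The set $\{\sigma:\theta(\sigma)\le N^{-1/6}\}$ therefore has Gibbs measure tending to zero in probability. By part (a) and Markov's inequality, its probability under the run is w.o.p.\ at least $1-N^{-1/6}$.
\end{proof}

\section{Discussion}

For the zero-field SK model with a uniformly random initial state, at any fixed positive temperature, we have shown that replica symmetry and the self-averaging of thermal averages last for at least $N^{1/40}$ sweeps. The proof needs no information on how the system ages. Glauber dynamics entered Sections 2 and 3 only through Lemma \ref{sim}. For $J_0=0$, Theorems \ref{t1} and \ref{t2} therefore hold for the outputs of any two symmetric probes obeying (\ref{budget}), however cleverly their queries are chosen.

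Theorem \ref{t2} confirms the idea of \cite{CS} that the dynamical $P(q)$ is fixed by instantaneous single-system observables. It also locates the error in their dynamical AT line. Equipartitioning on the subshell $m=0$, $r<\frac12$ corresponds to equilibrium at inverse temperature $2r$, where $r_\ell=(2r)^\ell$. Our formula then gives $\chi=(1-4r^2)^{-1}$, which diverges at $r=\frac12$. In the true dynamics $r_1$ may exceed $1$, but by (\ref{reg}) and Lemma \ref{cheb} the higher moments are cut off at $\ell$ of order $\tau$. So $\chi$ grows at most as $(\beta^2t)^3$, up to logarithms, and the overlap stays microscopic when the line is crossed.

Several questions remain open. Theorem \ref{t3} controls sample-to-sample fluctuations, but it does not show that the flow is deterministic or that it follows the mean-field equations. An external field or a magnetised initial state removes the sign symmetry which we used, and at $T=0$ there is no thermal noise to absorb the measurement errors. Finally, the exponent in (\ref{range}) comes from crude error estimates. The bound $\chi=O(\tau^3)$ suggests that, at fixed temperature, orthogonality persists for at least $N^{1/3-o(1)}$ sweeps.

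\begin{thebibliography}{99}
\bibitem{SK} D. Sherrington and S. Kirkpatrick, Phys. Rev. Lett. 35 (1975) 1792.
\bibitem{Tal} M. Talagrand, The Parisi formula, Ann. Math. 163 (2006) 221; Parisi measures, J. Funct. Anal. 231 (2006) 269.
\bibitem{Lop} P. Lopatto, Full replica symmetry breaking in the Sherrington-Kirkpatrick model, arXiv:2607.11756.
\bibitem{SZ} H. Sompolinsky and A. Zippelius, Phys. Rev. B 25 (1982) 6860.
\bibitem{CK} L.F. Cugliandolo and J. Kurchan, J. Phys. A 27 (1994) 5749.
\bibitem{BG} G. Ben Arous and A. Guionnet, Symmetric Langevin spin glass dynamics, Ann. Probab. 25 (1997) 1367.
\bibitem{Gru} M. Grunwald, Sanov results for Glauber spin-glass dynamics, Probab. Theory Relat. Fields 106 (1996) 187.
\bibitem{DGPZ} Y. Dandi, D. Gamarnik, F. Pernice and L. Zdeborov\'a, Sequential dynamics in Ising spin glasses, arXiv:2506.09877.
\bibitem{Wang} S. Wang, Optimal mixing of Glauber dynamics for the Sherrington-Kirkpatrick model at $\beta<1/2$, arXiv:2608.22159.
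\bibitem{DHMR} H. Du, B. Huang, S. Mohanty and A. Rajaraman, Sampling from the Sherrington-Kirkpatrick model up to criticality, arXiv:2610.17717.
\bibitem{OAI} OpenAI, Critical mixing in the Sherrington-Kirkpatrick model; A typical-start upper bound for low-temperature SK Glauber dynamics, preprints (2026), github.com/openai/math.
\bibitem{Sel} M. Sellke, Exponentially slow mixing of the low temperature SK model, preprint (2025).
\bibitem{AMS} A. El Alaoui, A. Montanari and M. Sellke, Sampling from the Sherrington-Kirkpatrick Gibbs measure via algorithmic stochastic localization, arXiv:2203.05093.
\bibitem{MPR} E. Marinari, G. Parisi and D. Rossetti, Numerical simulations of the dynamical behavior of the SK model, cond-mat/9708025.
\bibitem{CS} A.C.C. Coolen and D. Sherrington, Order parameter flow in the SK spin-glass I: replica symmetry, cond-mat/9406104.
\bibitem{LCS} S.N. Laughton, A.C.C. Coolen and D. Sherrington, J. Phys. A 29 (1996) 763.
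\bibitem{NY} H. Nishimori and M. Yamana, J. Phys. Soc. Japan 65 (1996) 3.
\bibitem{Bol} E. Bolthausen, Commun. Math. Phys. 325 (2014) 333.
\bibitem{Eld} R. Eldan, Geom. Funct. Anal. 23 (2013) 532.
\bibitem{LW} G. Li and Y. Wei, A non-asymptotic framework for approximate message passing in spiked models, arXiv:2208.03313.
\bibitem{JP} C. Jones and L. Pesenti, Fourier analysis of iterative algorithms, arXiv:2404.07881.
\bibitem{SER} M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, arXiv:1804.01221.
\bibitem{CDLLN} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, Query lower bounds for log-concave sampling, arXiv:2304.02599.
\bibitem{FP} A.S. Bandeira, A. El Alaoui, S.B. Hopkins, T. Schramm, A.S. Wein and I. Zadik, The Franz-Parisi criterion and computational trade-offs in high dimensional statistics, NeurIPS (2022).
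\bibitem{CN} F. Comets and J. Neveu, Commun. Math. Phys. 166 (1995) 549.
\bibitem{AM} D.F. Andrews and C.L. Mallows, Scale mixtures of normal distributions, J. Roy. Statist. Soc. B 36 (1974) 99.
\bibitem{KS} O. Kallenberg and R. Sztencel, Some dimension-free features of vector-valued martingales, Probab. Theory Relat. Fields 88 (1991) 215.
\bibitem{DS} K.R. Davidson and S.J. Szarek, Local operator theory, random matrices and Banach spaces, in Handbook of the Geometry of Banach Spaces I (2001).
\bibitem{EYY} L. Erd\H os, H.-T. Yau and J. Yin, Rigidity of eigenvalues of generalized Wigner matrices, Adv. Math. 229 (2012) 1435.
\bibitem{OD} R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press (2014), Chapter 9.
\bibitem{RV} M. Rudelson and R. Vershynin, Hanson-Wright inequality and sub-gaussian concentration, Electron. Commun. Probab. 18 (2013) no. 82.
\bibitem{Ton} F.L. Toninelli, Europhys. Lett. 60 (2002) 764.
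\bibitem{Pan} D. Panchenko, The Ghirlanda-Guerra identities for mixed $p$-spin model, C. R. Math. 348 (2010) 189.
\end{thebibliography}

\end{document}
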